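\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A short proof of the limit theorems for the analogical Hopfield model\\ in the ergodic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Hopfield network with $N$ Ising neurons and $p$ independent standard Gaussian patterns, with $p/N\to\alpha\ge0$. Barra and Guerra proved, in a part of the ergodic region $\beta(1+\sqrt\alpha)<1$, that the thermodynamic densities converge to their annealed values, that the normalized partition function becomes log-normal, and that the rescaled overlaps become Gaussian (for the overlaps of the auxiliary Gaussian spins this requires $p\to\infty$). We give a short self-contained proof, which holds in the whole region and for any fixed number of replicas. It rests on one bound for a Gaussian integral of finite rank and on one integration by parts.
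\end{abstract}

\maketitle

\section{Introduction}

Since the work of Hopfield \cite{hopfield} and of Amit, Gutfreund and Sompolinsky \cite{ags}, a network storing an extensive number of patterns has been studied as a mean field spin glass. At high noise it resembles the Sherrington-Kirkpatrick (SK) model, whose partition function has log-normal fluctuations around its annealed value \cite{ALR,CN}. For binary patterns see \textit{e.g.} \cite{talahopfield,CKT}.

For Gaussian patterns, the \textit{analogical} model, Barra and Guerra \cite{BG} obtained the thermodynamic densities, the log-normal limit and the joint Gaussian limit of the overlaps. They control the integer moments of the partition function through auxiliary ferromagnets, pass to moments of real order, and conclude by a moment argument. Since the moment of order $s$ is infinite for $\beta\ge1/s$, their region shrinks as the number of replicas grows. They expected the results to hold whenever $\beta(1+\sqrt\alpha)<1$.

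Much of this has since been confirmed. The free energy in the whole region was found in \cite{BGGT}, by comparison with the SK model and a Gaussian spin glass, and a formula for all temperatures is given in \cite{CCM}. The paper \cite{BGGT} also states the log-normal limit in the whole region, and computes the overlap covariances by assuming Gaussian behavior. For $\alpha>0$, the log-normal limit follows from the analysis of signed cycles by Banerjee and Ma \cite{BM}, and from the multigraph expansion of Choo and Lee \cite{CL}; both treat more general models. Neighboring models have been handled by the cavity method, combined with differential equations for characteristic functions \cite{GT,EJ} or with Stein's method \cite{DK}, and by comparison with a spherical model solved through random matrices \cite{DGHL}.

Here we prove both main theorems of \cite{BG} in the whole ergodic region, with no graph counting, cavity equations, large deviation analysis, stochastic calculus or random matrix theory. The main observation is the following. If $s$ replicas are nearly orthogonal, their interaction with a further replica is bounded by a Gaussian integral of rank at most $s$, and the condition for its convergence does not depend on $s$. The ordinary central limit theorem then identifies the law of the overlaps, and a sum rule gives the law of the partition function. We do not know of an earlier proof of the joint overlap limit for this model in the whole region.

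The closest argument is that of Comets and Neveu \cite{CN} for the SK model, developed further in \cite{BKL,CKT}. From this line of work we take the plan of deducing log-normality from an overlap estimate weighted by the squared partition function, and of cutting off the overlap before taking a second moment. Our sum rule is a case of Kahane's interpolation formula \cite{kahane}. We apply it to the characteristic function of the partition function itself, not of its logarithm, so that the weight appears by itself and no control of small values is needed. Discarding atypical configurations in a second moment is standard, see \textit{e.g.} \cite{PWBM}, and so is the use of concentration to get the free energy from such a moment \cite{talaconc}.

Sections \ref{model} and \ref{overlap} fix the notation and express annealed averages through overlaps. Section \ref{results} contains the two theorems. The first is proved in section \ref{moments}, together with the basic bound, and the second in section \ref{lognormal}. Section \ref{conclusion} has some closing comments.

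\section{The model and its thermodynamic quantities}\label{model}

Let $\sigma\in\{-1,1\}^N$ be the neurons, and let $\xi=(\xi_i^\mu)$ be a $p\times N$ matrix of independent unit Gaussians, with average $\E$. All limits are taken as $N\to\infty$, with $p=p(N)\ge1$ and $p/N\to\alpha\in[0,\infty)$. For vectors and matrices alike, a dot denotes the entrywise scalar product and $|\cdot|$ the associated norm. The operator norm is $\|\cdot\|$, and $\gamma$ is the standard Gaussian measure in any dimension.

The Hamiltonian and the partition function are
\begin{equation}
H_N(\sigma;\xi)=-\frac1N\sum_{\mu=1}^p\sum_{i<j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,
\qquad Z=\sum_\sigma e^{-\beta H_N(\sigma;\xi)} .
\end{equation}
The pressure, the internal energy and the entropy per site are
\begin{equation}
A_{N,p}=N^{-1}\ln Z,\qquad u_{N,p}=-\partial_\beta A_{N,p},\qquad s_{N,p}=A_{N,p}+\beta u_{N,p}.
\end{equation}
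Restoring the diagonal terms, we get
\begin{equation}\label{diagonal}
\ln Z=\ln\tilde Z-\frac{\beta}{2N}|\xi|^2,
\end{equation}
where
\begin{equation}\label{bipartite}
\tilde Z=\sum_\sigma\exp\Big(\frac{\beta}{2N}|\xi\sigma|^2\Big)
=\sum_\sigma\int_{\mathbb R^p}d\gamma(z)\exp\Big(\sqrt{\beta/N}\;z\cdot\xi\sigma\Big).
\end{equation}
The last expression defines the Boltzmann state $\omega$ on the configurations $(\sigma,z)$. We write $\Omega$ for its product over replicas with the same $\xi$, and $\langle\cdot\rangle=\E\,\Omega(\cdot)$. For $0\le\beta<1$ we set
\begin{equation}
\bar Z=\frac{\tilde Z}{\E\tilde Z},\qquad \theta=\frac{\beta}{1-\beta},\qquad \kappa=\theta\sqrt\alpha .
\end{equation}
The ergodic condition $\beta(1+\sqrt\alpha)<1$ says exactly that $\beta<1$ and $\kappa<1$.

\section{The overlaps and the annealed averages}\label{overlap}

Two replicas $a<b$ have overlaps $q_{ab}=\sigma^a\cdot\sigma^b/N$ and $p_{ab}=z^a\cdot z^b/p$. We change variable to $w=\sqrt{1-\beta}\,z$ and define
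\begin{equation}\label{xy}
x_{ab}=\frac{\sigma^a\cdot\sigma^b}{\sqrt N},\qquad
y_{ab}=\frac{w^a\cdot w^b}{\sqrt p},\qquad
\kappa_N=\theta\sqrt{\frac pN}.
\end{equation}
Thus $x_{ab}=\sqrt N q_{ab}$, $y_{ab}=(1-\beta)\sqrt p\,p_{ab}$, and $\kappa_N\to\kappa$. The rescaled overlaps of $s$ replicas form the vector $R=(x_{ab},y_{ab})_{a<b\le s}$.

Let $\pi$ be the free average, under which $\sigma$ is uniform, $w$ is an independent standard Gaussian vector, and different replicas are independent. To a configuration we attach a $p\times N$ matrix and a weight,
\begin{equation}
h=\sqrt{\theta/N}\;w\sigma^T,\qquad
L_t=\exp\Big(\sqrt t\,\xi\cdot h-\frac t2|h|^2\Big),\qquad 0\le t\le1 .
\end{equation}

\begin{proposition}\label{representation}
For $0\le\beta<1$ we have $\E\tilde Z=2^N(1-\beta)^{-p/2}$, $\bar Z=\pi(L_1)$ and $\omega(F)=\pi(FL_1)/\bar Z$. Moreover, for any $n$ configurations,
\begin{equation}\label{product}
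\E\prod_{a=1}^nL_t^a=\exp\Big(t\sum_{a<b\le n}h^a\cdot h^b\Big),
\qquad h^a\cdot h^b=\kappa_Nx_{ab}y_{ab}.
\end{equation}
\end{proposition}
\textbf{Proof}\newline
Since $|z|^2=(1+\theta)|w|^2=|w|^2+|h|^2$, we have $d\gamma(z)=(1-\beta)^{-p/2}e^{-|h|^2/2}d\gamma(w)$. The last exponent in (\ref{bipartite}) equals $\xi\cdot h$. Hence the Boltzmann weight is $2^N(1-\beta)^{-p/2}L_1\,d\pi$. The averages over $\xi$ follow from $\E e^{\xi\cdot M}=e^{|M|^2/2}$, valid for any fixed matrix $M$. $\Box$

\medskip
Under $\pi$, the vectors $(\sigma_i^a\sigma_i^b)_{a<b}$, $1\le i\le N$, are independent and identically distributed, with mean zero, identity covariance and finite moments. The same holds for $(w_\mu^aw_\mu^b)_{a<b}$, $1\le\mu\le p$, and the two families are independent. So each moment of $R$ under $\pi$ is bounded in $N$. If $p\to\infty$, the central limit theorem shows that the law of $R$ under $\pi$ tends to $\gamma$, for any fixed number of replicas.

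\section{Statement of the results}\label{results}

\begin{theorem}\label{intensive}
Let $p/N\to\alpha\ge0$ and $0\le\beta<(1+\sqrt\alpha)^{-1}$. Then, almost surely,
\begin{align}
A_{N,p}&\to A(\alpha,\beta)=\ln2-\frac\alpha2\ln(1-\beta)-\frac{\alpha\beta}2,\\
u_{N,p}&\to-\frac{\alpha\beta}{2(1-\beta)},\qquad
s_{N,p}\to A(\alpha,\beta)-\frac{\alpha\beta^2}{2(1-\beta)}.
\end{align}
The quenched quantities $\E A_{N,p}$, $\E u_{N,p}$, $\E s_{N,p}$ have these limits too.
\end{theorem}

\begin{theorem}\label{fluctuations}
Let $p/N\to\alpha\ge0$ and $0\le\beta<(1+\sqrt\alpha)^{-1}$. Fix $s\ge2$, and let $\chi$, $\eta_{ab}$, $\chi_{ab}$, $a<b\le s$, be independent unit Gaussians. Then, jointly in distribution under $\langle\cdot\rangle$,
\begin{align}
\ln\tilde Z-\ln\E\tilde Z&\to S\chi-\tfrac12S^2,\qquad S^2=-\tfrac12\ln(1-\kappa^2),\label{limZ}\\
\sqrt N\,q_{ab}&\to\frac{\eta_{ab}}{\sqrt{1-\kappa^2}},\label{limq}\\
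\sqrt p\,p_{ab}&\to\frac{\sqrt\alpha\,\beta}{(1-\beta)^2}\,\frac{\eta_{ab}}{\sqrt{1-\kappa^2}}+\frac{\chi_{ab}}{1-\beta},\label{limp}
\end{align}
where (\ref{limp}) is included when $p\to\infty$, as is automatic for $\alpha>0$. Furthermore, if $F$ is a bounded continuous function of these rescaled overlaps, $\Omega(F)$ converges in probability to the mean of $F$ under the limit law.
\end{theorem}

\begin{remark}
These are Theorems 1 and 2 of \cite{BG}, where $\beta$ is taken below thresholds $\beta_2(\alpha)$, $\beta_4(\alpha)$, $\beta_{2s}(\alpha)$. Below each of them $\beta<1$ and $\E\bar Z^2$ stays bounded. By (\ref{product}) and Fatou's lemma this forces $\kappa<1$, so all these regions are covered. The first coefficient in (\ref{limp}) is misprinted in \cite{BG}, with $1-\beta^2$ for $(1-\beta)^2$; the generating function in Proposition 5 of that paper gives the value above. The condition $p\to\infty$, implicit there, cannot be dropped from (\ref{limp}), as the case $p=1$, $\beta=0$ shows.
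\end{remark}

\section{Moments of the truncated partition function}\label{moments}

From now on $\beta$ is in the ergodic region, and $C$ denotes constants independent of $N$ and $t$. Since $\kappa<1$, we can fix $\alpha'>\alpha$ and $r>1$ with
\begin{equation}\label{room}
r^2\theta^2\alpha'<1 .
\end{equation}
Let $I$ be the indicator of $\{|w|^2\le\alpha'N\}$. Chebyshev's inequality gives $\pi(I)\to1$. We introduce the truncated partition function and state
\begin{equation}
Y_t=\pi(IL_t),\qquad\omega_t(F)=\pi(FIL_t)/Y_t,
\end{equation}
and call $\Omega_t$ the replicated state. For fixed $N$ the matrix $h$ is bounded on $\{I=1\}$, which justifies the exchanges of integrals and derivatives below. By (\ref{product}), a continuous function $F$ of $n$ replicas satisfies
\begin{equation}\label{replica}
\E\big[Y_t^n\,\Omega_t(F)\big]=\pi\Big(F\,I^1\cdots I^n\exp\Big(t\sum_{a<b\le n}h^a\cdot h^b\Big)\Big).
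\end{equation}

\begin{lemma}\label{rank}
Fix $s\ge1$ and $K<\infty$. There is $C$ such that, for all large $N$, all $t\in[0,1]$, and any $s$ configurations with $I^1\cdots I^s=1$ and $|R|\le K$, the matrix $M=h^1+\dots+h^s$ satisfies
\begin{equation}
\pi\big(e^{rt\,M\cdot h}\big)\le C .
\end{equation}
Here only $h$ is averaged, and for $s=1$ the condition on $R$ is void.
\end{lemma}
\textbf{Proof}\newline
Write $M=\sqrt{\theta/N}\,W\Sigma^T$, where $W$ has columns $w^1,\dots,w^s$ and $\Sigma$ has columns $\sigma^1,\dots,\sigma^s$. Bounding the Gram matrices by their largest absolute row sums, we find
$$
\|W\|^2\le\alpha'N+sK\sqrt p,\qquad\|\Sigma\|^2\le N+sK\sqrt N .
$$
So the nonnegative matrix $B=r^2t^2\theta\,MM^T/N$ has rank at most $s$, and $\|B\|\le r^2\theta^2\alpha'+o(1)$. Now $M\cdot h=\sqrt{\theta/N}\,(M^Tw)\cdot\sigma$. We average first over $\sigma$, using $\cosh u\le e^{u^2/2}$, and then over $w$:
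$$
\pi\big(e^{rt\,M\cdot h}\big)\le\int e^{w\cdot Bw/2}\,d\gamma(w)=\det(1-B)^{-1/2}\le(1-\|B\|)^{-s/2}.
$$
By (\ref{room}) this is bounded for large $N$. $\Box$

\medskip
The case $s=1$ gives $\pi(I^1e^{rt\,h^1\cdot h^2})\le C$. As the overlaps have bounded moments under $\pi$, H\"older's inequality in (\ref{replica}) yields, for large $N$ and all $t\in[0,1]$,
\begin{equation}\label{two}
\E\big[Y_t^2\,\Omega_t(1+x_{12}^4+y_{12}^4)\big]\le C .
\end{equation}

This is enough for the first theorem. We use Gaussian concentration (\cite{BLM}, Theorem 5.6): an $\ell$-Lipschitz function $V$ of a standard Gaussian vector obeys $\Prob(|V-\E V|>\varepsilon)\le2e^{-\varepsilon^2/(2\ell^2)}$.

\medskip\noindent
\textbf{Proof of Theorem \ref{intensive}}\newline
We have $\bar Z\ge Y_1$, $\E\bar Z=1$, $\E Y_1\to1$ and, by (\ref{two}), $\E Y_1^2\le C$. The Paley-Zygmund inequality $\Prob(Y_1\ge\frac12\E Y_1)\ge(\E Y_1)^2/(4\E Y_1^2)$ and Markov's inequality give
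\begin{equation}\label{positive}
\liminf_{N\to\infty}\Prob(1/4\le\bar Z\le N)>0 .
\end{equation}
Each term of the first sum in (\ref{bipartite}) is at most $\tilde Z$, so
$$
|\nabla_\xi\ln\tilde Z|^2=\frac{\beta^2}{N^2}\,\big|\omega(\xi\sigma\sigma^T)\big|^2
\le\frac{\beta^2}{N}\max_\sigma|\xi\sigma|^2\le2\beta\ln\tilde Z .
$$
Hence $V=(N^{-1}\ln\tilde Z)^{1/2}$ is $N^{-1/2}$-Lipschitz. By concentration and the Borel-Cantelli lemma, $V-\E V\to0$ almost surely and in $L^2$. On the event in (\ref{positive}), $V^2$ is within $O(N^{-1}\ln N)$ of $N^{-1}\ln\E\tilde Z$, which tends to $\tilde A=\ln2-\frac\alpha2\ln(1-\beta)$. This forces $(\E V)^2\to\tilde A$, and so $V^2\to\tilde A$ almost surely and in mean. The variable $|\xi|^2/N^2$ has mean $p/N$ and summable variance $2p/N^3$, so it tends to $\alpha$ in both senses. By (\ref{diagonal}) we get the limits of $A_{N,p}$ and $\E A_{N,p}$.

These two functions are convex in $\beta$, and almost surely they converge at all rational points of the ergodic interval. The limit is differentiable, so their derivatives converge at every interior point. At $\beta=0$ we have $u_{N,p}=0$ identically. This gives the internal energy, and with it the entropy. $\Box$

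\section{Gaussian overlaps and log-normality of the partition function}\label{lognormal}

Until the last paragraph of this section we assume $p\to\infty$. Formula (\ref{replica}) suggests the following limit law for each couple $(x_{ab},y_{ab})$:
\begin{equation}\label{nu}
d\nu_t=c_t^{-1}e^{t\kappa xy}\,d\gamma(x,y),\qquad
c_t=\int e^{t\kappa xy}\,d\gamma(x,y)=(1-t^2\kappa^2)^{-1/2}.
\end{equation}
We also write $\nu_t$ for the product of these laws over the couples $a<b\le s$.

\begin{proposition}\label{quenched}
Fix $s\ge2$ and $t\in[0,1]$. If $F$ is a real continuous function with $|F(R)|\le C(1+|R|^2)$, then
\begin{equation}\label{weighted}
\E\big[Y_t^2\,|\Omega_t(F)-\nu_t(F)|\big]\to0 .
\end{equation}
\end{proposition}
\textbf{Proof}\newline
We may assume $\nu_t(F)=0$. Consider first the case where, in addition, $F$ vanishes for $|R|>K$. Let $R'$ be the overlaps within a second group of replicas $s+1,\dots,2s$. By (\ref{replica}),
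$$
\E\big[Y_t^{2s}\,\Omega_t(F)^2\big]=\pi(X),\qquad
X=F(R)F(R')\,I^1\cdots I^{2s}\exp\Big(t\kappa_N\sum_{a<b\le2s}x_{ab}y_{ab}\Big).
$$
Where $X\ne0$, the couples inside either group give a bounded contribution to the exponent. Therefore, with $M=h^1+\dots+h^s$,
$$
|X|^r\le C\,\mathbf 1_{\{|R|\le K\}}\,I^1\cdots I^s\prod_{b=s+1}^{2s}e^{rt\,M\cdot h^b}.
$$
Given the first group, the factors of the last product are independent, and Lemma \ref{rank} bounds the mean of each. So $\pi(|X|^r)\le C$, and $X$ is uniformly integrable. We can thus pass to the limit in $\pi(X)$ by the central limit theorem of section \ref{overlap}, recalling that $\pi(I)\to1$ and $\kappa_N\to\kappa$. In the limit the $s(2s-1)$ couples are independent, whence
$$
\pi(X)\to c_t^{\,s(2s-1)}\,\nu_t(F)^2=0 .
$$
By Jensen's inequality, $\big(\E[Y_t^2|\Omega_t(F)|]\big)^s\le(\sup|F|)^{s-2}\,\pi(X)\to0$.

For a general $F$ with $\nu_t(F)=0$, take a continuous cutoff $0\le\psi\le1$ of compact support, and put $G=\psi\,\big(F-\nu_t(\psi F)/\nu_t(\psi)\big)$. The first case applies to $G$. Given $\varepsilon>0$, if $\psi=1$ on a large enough ball, then
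$$
|F-G|\le\varepsilon\sum_{a<b\le s}(1+x_{ab}^4+y_{ab}^4).
$$
By (\ref{two}), $\E[Y_t^2|\Omega_t(F-G)|]\le C\varepsilon$ with $C$ independent of $\varepsilon$, and (\ref{weighted}) follows. $\Box$

\medskip
Next we compare $Y_1$ with a log-normal variable. Let $\chi$ be a unit Gaussian independent of $\xi$, included in the average $\E$, and let $\Lambda_v=\exp(\sqrt v\,\chi-v/2)$ for $v\ge0$. Notice that $\ln c_1=S^2$.

\begin{proposition}\label{sumrule}
For every real $\lambda$,
\begin{equation}\label{comparison}
\big|\E e^{i\lambda Y_1}-\E e^{i\lambda Y_0\Lambda_{S^2}}\big|
\le\frac{\lambda^2c_1}{2}\int_0^1\E\Big[Y_t^2\,\big|\kappa_N\Omega_t(x_{12}y_{12})-\kappa\,\nu_t(xy)\big|\Big]\,dt .
\end{equation}
\end{proposition}
\textbf{Proof}\newline
Put $\phi(u)=e^{i\lambda u}$ and $\Phi(t,v)=\E\phi(Y_t\Lambda_v)$, a continuous function. For $t>0$,
$$
\partial_tL_t=\frac{(\xi\cdot h)L_t-h\cdot\nabla_\xi L_t}{2\sqrt t},\qquad
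\nabla_\xi Y_t=\sqrt t\,Y_t\,\omega_t(h).
$$
So, for a fixed configuration, Gaussian integration by parts gives
$$
\E\big[\phi'(Y_t\Lambda_v)\Lambda_v\,\partial_tL_t\big]
=\tfrac12\E\big[\phi''(Y_t\Lambda_v)\Lambda_v^2\,Y_tL_t\;h\cdot\omega_t(h)\big].
$$
Multiplying by $I$ and averaging with $\pi$, we obtain the first of the identities
$$
\partial_t\Phi=\tfrac12\E\big[\phi''(Y_t\Lambda_v)\Lambda_v^2Y_t^2\,\Omega_t(h^1\cdot h^2)\big],\qquad
\partial_v\Phi=\tfrac12\E\big[\phi''(Y_t\Lambda_v)\Lambda_v^2Y_t^2\big].
$$
The second, for $v>0$, is the same computation in the single variable $\chi$.

We follow the path $v(t)=\ln(c_1/c_t)$, which goes from $S^2$ to $0$. By (\ref{nu}), $v'(t)=-\kappa\,\nu_t(xy)$. Hence, for $0<t<1$,
$$
\frac{d}{dt}\Phi(t,v(t))=\tfrac12\E\Big[\phi''(Y_t\Lambda_{v(t)})\,\Lambda_{v(t)}^2\,Y_t^2\,
\big(\kappa_N\Omega_t(x_{12}y_{12})-\kappa\,\nu_t(xy)\big)\Big].
$$
(If $\kappa=0$, then $v\equiv0$ and only the first identity is used.) Now $|\phi''|=\lambda^2$, and $\Lambda_{v(t)}$ is independent of $\xi$, with $\E\Lambda_{v(t)}^2=e^{v(t)}\le c_1$. Integration over $t$ gives (\ref{comparison}). $\Box$

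\medskip\noindent
\textbf{Proof of Theorem \ref{fluctuations}}\newline
The integrand in (\ref{comparison}) is uniformly bounded by (\ref{two}). It tends to zero for each $t$, by Proposition \ref{quenched} and $\kappa_N\to\kappa$. Since $Y_0=\pi(I)\to1$, L\'evy's continuity theorem gives $Y_1\to\Lambda_{S^2}$ in distribution. Moreover $\E|\bar Z-Y_1|=1-\pi(I)\to0$, so $\bar Z$ has the same limit. This limit is strictly positive, and taking logarithms we get (\ref{limZ}).

Positivity also shows that $1/Y_1$ is tight. For bounded continuous $F$, Proposition \ref{quenched} therefore gives $\Omega_1(F)\to\nu_1(F)$ in probability. The state $\omega_1$ is $\omega$ conditioned on $I=1$, and $\omega(I)=Y_1/\bar Z$, so
$$
|\Omega(F)-\Omega_1(F)|\le2s\,\sup|F|\;\frac{\bar Z-Y_1}{\bar Z}\to0
$$
in probability. Thus $\Omega(F)\to\nu_1(F)$ in probability. As this limit is not random, for every bounded continuous $g$ we have
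$$
\big\langle g(\ln\bar Z)\,F(R)\big\rangle\to\E g\big(S\chi-\tfrac12S^2\big)\;\nu_1(F),
$$
which is joint convergence, with $\chi$ independent of the overlaps. Finally,
$$
x^2+y^2-2\kappa xy=(1-\kappa^2)x^2+(y-\kappa x)^2,
$$
so under $\nu_1$ the variables $\eta_{ab}=\sqrt{1-\kappa^2}\,x_{ab}$ and $\chi_{ab}=y_{ab}-\kappa x_{ab}$ are independent unit Gaussians. Solving for $x_{ab}$ and $y_{ab}/(1-\beta)$ gives (\ref{limq}) and (\ref{limp}).

It remains to treat the case where $p$ does not tend to infinity, so that $\alpha=0$ and (\ref{limp}) is not claimed. Replace $p$ by $\sqrt{pN}$ in the definitions (\ref{xy}), and hence in the bound on $\|W\|^2$. We still have $\kappa_N\to\kappa=0$, and (\ref{product}), Lemma \ref{rank} and (\ref{two}) remain valid. Under $\pi$ the new $y_{ab}$ tend to zero in probability. The arguments of this section then apply unchanged, with $c_t=1$ and $\nu_t=\gamma\otimes\delta_0$. $\Box$

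\section{Conclusion}\label{conclusion}

The high moments of the partition function diverge inside the ergodic region because of rare configurations, in which the Gaussian spins are too long or several replicas are aligned. Neither kind has to be analyzed. The first is removed by one truncation, whose cost in $L^1$ vanishes. The second is removed, within each group of replicas, by the test function itself. What remains is the interaction between two groups, and Lemma \ref{rank} bounds it under the single condition $\kappa<1$, whatever their size.

The proof uses the Gaussian law of the patterns in (\ref{product}), in the concentration inequality and in the sum rule. It does not cover the more general patterns of \cite{CL}, nor the fluctuations on the critical line $\kappa=1$, where $S^2$ diverges.

\end{document}
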